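# Backward-guided Approximate Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximate linear program (ALP) for a Markov decision process (MDP) is only as good as its basis functions. Random basis functions avoid designing them by hand, but exponentially many can be needed unless sampling is guided toward the optimal value function, which cannot be queried. Pakiman et al. (2020) asked for an inexpensive substitute for such queries. We show that one step of backward simulation provides it. We assume that the state-relevance distribution has product form and covers the visits of one optimal policy. Our algorithm runs in time polynomial in the dimension, the horizon, the coverage constants, a norm bound, and the inverse accuracy. It attains the classical ALP error bound against all two-layer networks, decision trees, decision diagrams, and tensor trains of bounded norm at once. Only the optimal value function needs to be close to one of them. We also show that backward simulation cannot be dispensed with. Under the learning-with-errors assumption, there are MDPs that our algorithm solves in polynomial time but on which no polynomial-time algorithm finds a good value function or policy by simulating forward, even from states of its choice. Backward simulation is readily available in option models and queueing networks.

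## 1. Introduction

Approximate linear programming (Schweitzer and Seidmann 1985, de Farias and Van Roy 2003) computes a value function approximation (VFA) for a large Markov decision process (MDP) by optimizing over the span of a few basis functions. The VFA yields a policy and a lower bound on the optimal cost. The error of an approximate linear program (ALP) depends only on how well its basis represents the optimal value function $V^*$. Fitted value iteration, in contrast, must represent every function it meets along the way. This advantage is of little use until one has found a basis that represents $V^*$.

Pakiman et al. (2020) proposed sampling the basis. Their feature-based ALP (FALP) draws $N$ functions, such as cosines, from a fixed density $\rho$ and has error of order $1/\sqrt N$. The constant in this rate measures how well $\rho$ suits $V^*$. It can be exponential in the dimension even when $V^*$ is a single cosine. Their paper closes by asking whether past VFAs can guide the sampling. The obstacle they identify is that data-dependent samplers query the function being approximated, and a query of $V^*$ requires solving the MDP.

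Our starting point is that a different function can be queried instead. When the ALP constraints are penalized, each VFA determines a flow on state-action pairs. The imbalance between outflow and inflow correlates with the error of the VFA. The outflow at a chosen state can be estimated by simulating one step forward. The inflow can be estimated by first simulating one step *backward*. We use these estimates to sample new basis functions and call the resulting method backward-guided ALP.

Our main result, Theorem 1, is that this method returns in polynomial time a VFA $\hat V$ with

$$
\mathbb E\|V^*-\hat V\|_{1}\ \le\ \frac{2}{1-\gamma}\,\inf_W\|V^*-W\|_\infty+\varepsilon .
$$

This is the bound of de Farias and Van Roy (2003), but $W$ no longer ranges over a given span. It ranges over a norm ball that contains, up to discretization, all two-layer cosine and ReLU networks, decision trees, ordered decision diagrams, and tensor trains of polynomial size and weight. The method is not told which architecture fits. The running time includes finding the basis and solving the program.

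Our second result, Theorem 2, shows that the direction of simulation matters. Under a standard cryptographic assumption, the guarantee of Theorem 1 is unattainable with forward simulation alone. This rules out every efficient rule based on Bellman residuals, rollouts, or lookahead. Together, the two theorems answer the question of Pakiman et al. in our setting.

The setting has two restrictions besides backward simulation. The state-relevance distribution must be a product distribution or a mixture of them. It must also cover the visits of an optimal policy, a requirement that we show cannot be dropped. All of these conditions hold for options driven by many Gaussian factors. Our polynomials have high degree, and we report no experiments.

### 1.1. Novelty and Contributions

Klabjan and Adelman (2007) and Adelman and Klabjan (2012) generate ALP basis functions from the flow imbalance of a dual solution, and we owe that idea to them. Their generation step is a nonconvex program. We make the imbalance a bounded function that can be queried at any state, which turns generation into sampling. Parr et al. (2007) and Fathi and Lee (2026) generate basis functions with the Bellman operator. Their convergence results do not give running times polynomial in the dimension.

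Our penalty is that of the smoothed ALP of Desai et al. (2012), which Bhat et al. (2012) combine with a fixed kernel. These papers, like de Farias and Van Roy (2004), sample constraints from a distribution tied to an optimal policy. Our coverage condition plays the same role. Abbasi-Yadkori et al. (2014) use access to predecessors to solve a dual ALP with a given basis.

Guarantees for nonlinear VFAs usually require approximate closure under the Bellman operator (Munos and Szepesvári 2008). Huang et al. (2021) treat two-layer networks under such closure, or under further conditions such as deterministic dynamics. Mhammedi et al. (2024) need only the optimal value function to be represented and do not need to know a covering distribution. Their algorithms, however, optimize over the function class, and the more efficient one needs an action gap or a stronger representation condition. To our knowledge, Theorem 1 is the first polynomial running time for stochastic MDPs that assumes neither closure nor a gap and allows $V^*$ to be an unknown two-layer network.

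The sampler in §3 is a tool built from known ideas. It sweeps through coordinates as in Goldreich and Levin (1989) and Kushilevitz and Mansour (1993), keeps nested subspaces as in Oseledets (2011), and finds them from random columns as in Halko et al. (2011). Bakshi et al. (2024, Appendix B) analyze a similar sweep for quantum states. Gopalan et al. (2008) place a query learner inside gradient descent.

Planning without coverage is hard even with a given basis (Kane et al. 2022), and Golowich et al. (2024) use cryptography to show that exploration is hard. Theorem 2 concerns MDPs in which a known distribution covers every policy. Its proof uses a combination lock with random state names, as in Krishnamurthy et al. (2025).

### 1.2. Organization of Paper

In §2, we state the model and define the class of VFAs. In §3, we present the sampler, and in §4, backward-guided ALP. In §5, we establish lower bounds. Extensions are in §6 and applications in §7. We conclude in §8. All proofs are in the electronic companion.

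## 2. Exact Linear Program and Value Function Class

### 2.1. Background

Consider an MDP with state space $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_d$, where $d\ge2$ and each factor is a standard Borel space. The action set $\mathcal A$ is finite, costs $c(s,a)$ lie in $[0,1]$, and the transition kernel is $P$. The discount factor is $\gamma\in[0,1)$, and $H:=1/(1-\gamma)$.

The state-relevance distribution $\nu$ also serves as the initial distribution. We write $\mathrm{PC}(\pi)$ for the expected discounted cost of policy $\pi$ and $\mathrm{PC}^*=\mathbb E_\nu[V^*]$ for its minimum. The inner product $\langle\cdot,\cdot\rangle$ and the norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are taken under $\nu$. The function $V^*$ solves the exact linear program

$$
\max_V\ \mathbb E_\nu[V]\quad\text{s.t.}\quad \Delta_V(s,a):=V(s)-c(s,a)-\gamma\,\mathbb E[V(s')\mid s,a]\le0\quad\forall (s,a).
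$$

Let $\psi$ be the product of $\nu$ and the uniform distribution on $\mathcal A$. Let $\mu_\pi:=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}(s_t,a_t)$ be the visit frequency of $\pi$. We call $\pi$ *$C$-covered* if $\mu_\pi\le C\psi$.

**Assumption 1.** The distribution $\nu=\nu_1\times\dots\times\nu_d$ has product form and can be sampled. Some optimal policy is $C$-covered, where $C$ is known.

**Assumption 2.** We have two simulators.

- Given $(s,a)$, the *forward simulator* returns $c(s,a)$ and a draw from $P(\cdot\mid s,a)$.
- Given $s'$, the *backward simulator* returns a random pair $(s,a)$ and a weight $w\in[0,\Lambda]$, where $\Lambda$ is known. For every bounded measurable $\Phi$,

$$
\mathbb E_{s'\sim\nu}\big[w\,\Phi(s,a,s')\big]=\mathbb E_{(s,a)\sim\psi,\ s'\sim P(\cdot|s,a)}\big[\Phi(s,a,s')\big].\tag{1}
$$

The backward simulator is thus an importance sampler for one transition given its endpoint. It involves neither costs nor good policies. Equation (1) implies that $\Lambda\ge1$ and that the successor of $(s,a)\sim\psi$ has density at most $\Lambda$ with respect to $\nu$.

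We divide each $\mathcal S_i$ into at most $m$ cells of known positive probability. Let $\mathcal C_i$ be the functions on $\mathcal S_i$ that are constant on cells, and let $\mathcal C:=\mathcal C_1\otimes\dots\otimes\mathcal C_d$. When the factors are finite and the cells are points, $\mathcal C$ contains every function. Running time counts arithmetic operations, samples, and simulator calls.

### 2.2. The Split Norm

Write $s_{\le t}$ for the first $t$ coordinates of $s$ and $s_{>t}$ for the others.

**Definition 1.** The *split norm* of $W\in L^2(\nu)$ is

$$
\|W\|_{\rm sp}:=\max_{1\le t<d}\ \inf\Big\{\sum_l\|p_l\|_2\|q_l\|_2:\ W(s)=\sum_l p_l(s_{\le t})\,q_l(s_{>t})\Big\}.
$$

The infimum is the nuclear norm of $W$ viewed as a kernel in $(s_{\le t},s_{>t})$. In particular, $\|W\|_2\le\|W\|_{\rm sp}$. Proposition 1 shows that common VFA architectures have small split norm.

**Proposition 1.** *Let $f_i\in L^2(\nu_i)$ and $y(s)=\sum_if_i(s_i)$. The following hold:*

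*(i) $\|\cos y\|_{\rm sp}\le1$, $\ \|\max(y,0)\|_{\rm sp}\le3\|y\|_2$, and $\|\prod_if_i\|_{\rm sp}\le\prod_i\|f_i\|_2$.*

*(ii) If $W$ is a sum of at most $r$ products across each split, then $\|W\|_{\rm sp}\le\sqrt r\,\|W\|_2$.*

*(iii) The cell average $\bar W\in\mathcal C$ of $W$ satisfies $\|\bar W\|_{\rm sp}\le\|W\|_{\rm sp}$. If the coordinates are real with second moments at most one and $m\ge3$, there is a grid for which $\|W-\bar W\|_1\le4dR/\sqrt{m-2}$ whenever $W$ is $R$-Lipschitz in the $\ell_1$ distance.*

Part (i) covers the Fourier, ReLU, and stump bases of Pakiman et al. (2020). Part (ii) covers decision trees with $r$ leaves. It also covers decision diagrams of width $r$ and tensor trains of rank $r$ in the given coordinate order. Part (iii) shows that polynomially many cells suffice for continuous states.

For a VFA $W(s)=\beta_0+\int b(\theta)\cos(\theta^\top(1,s))\,d\theta$ and any sampling density $\rho$, part (i) gives

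$$
\|W\|_{\rm sp}\ \le\ |\beta_0|+\int|b(\theta)|\,d\theta\ \le\ |\beta_0|+\Big(\int\frac{b(\theta)^2}{\rho(\theta)}\,d\theta\Big)^{1/2}.\tag{2}
$$

The last integral governs the error of FALP. A guarantee in the split norm therefore competes with the best choice of $\rho$.

## 3. Guided Random Basis Functions

Suppose we have *noisy queries* of a function $g$. That is, at any state $s$ we can draw an independent variable $Y(s)$ with mean $g(s)$ and $|Y(s)|\le G$.

Algorithm 1 builds basis functions one coordinate at a time. The random parameter $\theta$ of a basis function is a draw of the coordinates not yet processed. The basis function estimates the slice $g(\cdot,\theta)$ in terms of the basis built so far.

> **Algorithm 1: Guided sampling**
>
> **Receive:** noisy queries $Y$ and a batch size $N$.
>
> **Initialize:** $\mathcal U_0$ to the constant functions.
>
> **For** $t=1,\dots,d$:
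>
> (i) Form an orthonormal basis $e_1,\dots,e_D$ of $\mathcal U_{t-1}\otimes\mathcal C_t$ by multiplying orthonormal bases of the factors. Here $D\le Nm$.
>
> (ii) For $i=1,\dots,N$, draw $\theta^i\sim\nu_{>t}$ (empty if $t=d$) and fresh points $x^1,\dots,x^{Nm}\sim\nu_{\le t}$. Set
> $$\varphi_t^i:=\sum_{j=1}^D\Big(\frac1{Nm}\sum_{l=1}^{Nm}e_j(x^l)\,Y(x^l,\theta^i)\Big)e_j .$$
>
> (iii) Compute an orthonormal basis of $\mathcal U_t:=\mathrm{span}\{\varphi_t^1,\dots,\varphi_t^N\}$.
>
> **Return:** $\hat g:=\frac1N\sum_{i}\varphi_d^i$.

**Proposition 2.** *Algorithm 1 makes $dmN^2$ queries and runs in time polynomial in $d$, $m$, and $N$. Its output lies in $\mathcal C$ and can be evaluated in $O(dN^2)$ operations without further queries. For every fixed $W\in\mathcal C$,*

$$
\big|\mathbb E\langle g-\hat g,W\rangle\big|\le dG\sqrt{2/N}\,\|W\|_{\rm sp}
\qquad\text{and}\qquad
\mathbb E\|\hat g\|_2^2\le\mathbb E\langle g,\hat g\rangle+G^2/N.\tag{3}
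$$

The proposition assumes no structure in $g$, and $\hat g$ may be far from $g$. What is preserved is the correlation of $g$ with functions of small split norm. This matters because the flow imbalance can be complicated even when $V^*$ is simple.

## 4. Backward-guided Approximate Linear Program

### 4.1. Model and Theory

Fix a norm bound $B\ge0$ and an accuracy $\varepsilon\in(0,1]$. Let $M:=2CH$ and $\eta:=\varepsilon/M$. Let $h$ be the smoothed hinge with $h(0)=0$ and $h'(x)=\min\{1,\max\{0,x/\eta\}\}$.

Draw $(s,a)\sim\psi$ and $L$ independent successors $s'_1,\dots,s'_L$. The sampled constraint violation of a bounded function $V$ is

$$
D_V:=V(s)-c(s,a)-\frac\gamma L\sum_{l=1}^LV(s'_l).
$$

We define the penalized objective, to be minimized, and an associated bound:

$$
J(V):=-\mathbb E_\nu[V]+M\,\mathbb E[h(D_V)],\qquad \mathrm{LB}(V):=-J(V)-\varepsilon/2 .
$$

The quantity $Mh'(D_V)$ acts as a dual flow. We query its imbalance at a state $s$ in three steps.

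1. Draw a uniform action and $L$ successors of $s$. Let $y^+$ be the resulting value of $h'(D_V)$.
2. Call the backward simulator at $s$ to obtain $(s^-,a^-,w)$. Take $s$ as the first successor of $(s^-,a^-)$ and draw $L-1$ more. Let $y^-$ be the resulting value of $h'(D_V)$.
3. Return $Y_V(s):=My^+-\gamma Mwy^--1$.

The three terms are the outflow, the discounted inflow, and the initial mass. Lemma EC.2 shows that the mean of $Y_V$ is the gradient of $J$.

Algorithm 2 moves along basis functions sampled from these queries. With $\bar B:=B+H$, $G:=2M\Lambda$, and $\kappa:=4M\Lambda/\eta$, its parameters are

$$
L=\Big\lceil\frac{100\Lambda M^2\bar B^2}{\varepsilon^2}\Big\rceil,\quad
N=\Big\lceil\frac{200d^2G^2\bar B^2}{\varepsilon^2}\Big\rceil,\quad
\alpha=\frac{\varepsilon}{20\kappa\bar B^2},\quad
Q=\Big\lceil\frac{20H}{\alpha\varepsilon}\Big\rceil.\tag{4}
$$

> **Algorithm 2: Backward-guided ALP**
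>
> **Receive:** the two simulators and $C,\Lambda,B,\varepsilon$.
>
> **Initialize:** $V_0:=0$.
>
> **For** $q=0,\dots,Q-1$:
>
> (i) Run Algorithm 1 with the queries $Y_{V_q}$ to obtain a basis function $\hat g_q$.
>
> (ii) Set $V_{q+1}:=(1-\alpha)V_q-\hat g_q/(4\kappa)$.
>
> **Return:** $\hat V:=\frac1Q\sum_{q<Q}V_q$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Algorithm 2 runs in time polynomial in $d$, $m$, $C$, $\Lambda$, $H$, $B$, and $1/\varepsilon$. Moreover:*

*(i) We always have $\|V^*-\hat V\|_1\le\mathrm{PC}^*-\mathrm{LB}(\hat V)$. In particular, $\mathrm{LB}(\hat V)$ is a lower bound on the optimal cost.*

*(ii) For every $W\in\mathcal C$ with $\|W\|_{\rm sp}\le B$,*

$$
\mathbb E\big[\mathrm{PC}^*-\mathrm{LB}(\hat V)\big]\ \le\ \min\big\{2H\|V^*-W\|_\infty,\ \ 5C\Lambda H\|V^*-W\|_1\big\}+\varepsilon .
$$

The first term in the minimum is the guarantee of an ALP that is handed $W$ and enforces all of its constraints exactly. With this term, the coverage constants affect only the running time. The second term allows $W$ to be inaccurate on rare states, which is useful when $V^*$ is discontinuous or the state space is unbounded. Nothing is assumed about the split norm of the costs, of Bellman updates, or of the values of other policies.

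Proposition 3 converts the VFA into a policy. Let $\tilde V$ be $\hat V$ truncated to $[0,H]$. Call a policy *$\delta$-greedy* if, at each state, its action minimizes $c(s,a)+\gamma\mathbb E[\tilde V(s')\mid s,a]$ up to expected error $\delta$. Sample averages give such a policy in time polynomial in $H$, $|\mathcal A|$, and $1/\delta$.

**Proposition 3.** *If a $\delta$-greedy policy $\pi$ is $C'$-covered, then*

$$
\mathrm{PC}(\pi)-\mathrm{PC}^*\le2HC'\Lambda|\mathcal A|\,\|V^*-\hat V\|_1+H\delta .
$$

### 4.2. Implementation Guidelines

Each $\hat g_q$ is stored as $d$ coefficient tables. Evaluating a VFA therefore never calls a simulator, and simulations are not nested across iterations. The number of simulator calls is $O(md^5\Lambda^6C^8H^9\bar B^8\varepsilon^{-9})$. We have not tried to optimize these exponents. The bound $\mathrm{LB}(\hat V)$ is an expectation that can be estimated by forward simulation.

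Exact arithmetic is not essential when the data have polynomially many bits. One rounds the coefficients of each $\varphi_t^i$ before step (iii) of Algorithm 1. Gram–Schmidt on these rational vectors defines an exactly orthonormal basis that can be evaluated to any precision in polynomial time. The basis functions are at most exponentially large and $h'$ is Lipschitz, so polynomially many bits keep each $\varphi_t^i$ within an exponentially small distance $\delta$ of its exact value. This adds $O(d\delta\|W\|_{\rm sp})$ and $O(G\delta)$ to the two bounds in (3).

## 5. Limits of Other Approaches

In §5.1, we show that forward simulation cannot replace backward simulation. In §5.2, we show that guidance and coverage are also needed.

### 5.1. Forward Simulation

We use the learning-with-errors assumption (Regev 2009) with a slightly superpolynomial modulus, as in Banerjee et al. (2012). A quantity is *negligible* if it is $n^{-\omega(1)}$.

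**Assumption 3.** Let $k:=2\lceil\log_2^2n\rceil$ and $q:=2^{2k}$. There is a distribution of integers $e$ with $|e|\le n^{O(1)}$ for which the following holds. Let $K\in\mathbb Z_q^n$ be a uniform secret. Polynomial-size circuits have negligible advantage in distinguishing polynomially many independent samples $(v,\langle v,K\rangle+e)$, with $v$ uniform, from uniform elements of $\mathbb Z_q^{n+1}$.

**Theorem 2.** *For every large $n$, there is a distribution over MDPs with two actions, $d=O(n\log^2n)$ finite coordinates, and a common $\nu$ and $\gamma$, such that the following hold:*

*(i) Each MDP satisfies Assumption 1 and has a backward simulator with $\Lambda=96$. Every policy is $C$-covered. Some $W$ with $\|W\|_{\rm sp}\le B$, which is a linear combination of cosines, has negligible $\|V^*-W\|_1$. The quantities $m$, $C$, $H$, and $B$ are polylogarithmic in $n$.*

*(ii) Suppose Assumption 3 holds. Every randomized polynomial-time algorithm that uses only the forward simulator has $\mathbb E\|V^*-\hat V\|_1\ge1/8-o(1)$ if it returns a VFA $\hat V$. It has $\mathbb E[\mathrm{PC}(\hat\pi)-\mathrm{PC}^*]=\Omega(\log^2n)$ if it returns a policy $\hat\pi$. Here $\hat V$ and $\hat\pi$ must be computable in polynomial time and may themselves call the forward simulator.*

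By Theorem 1 and Proposition 3, backward-guided ALP solves these MDPs to any inverse-polynomial accuracy in polynomial time. A planner who is handed the single basis function $W$ also solves them, by acting greedily. What is hard with forward simulation is therefore finding the basis.

The construction keeps an encrypted account balance in the state, and this balance determines the optimal value. Rewards in the near future are visible, but under $\nu$ they are independent of the balance. Later rewards make up the difference, and collecting them requires a long sequence of correct actions.

### 5.2. Unguided Bases and Coverage

**Proposition 4.** *Let $\nu$ be uniform on $\{0,1\}^d$. The following hold:*

*(i) Consider a random linear space that contains the constants, has dimension at most $2^{d/3}/8$, and is chosen without regard to the costs. There is an MDP with $C=\Lambda=1$ and $\|V^*\|_{\rm sp}\le H$ for which the expected $\|\cdot\|_1$ distance from $V^*$ to this space is at least $1/4$.*

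*(ii) There is a family of MDPs with $H=d$, $\Lambda=1$, $\|V^*\|_{\rm sp}\le2H$, and $C=(d+1)2^d$ on which computing an explicit VFA with expected error at most $H/16$ takes at least $C/(2d+2)$ calls to the two simulators.*

Part (i) is an $L^1$ version of the dimension argument of Barron (1993). It applies to FALP and self-guided FALP with any fixed sampling density, so Theorem 1 improves on them exponentially in the worst case. Part (ii) shows that polynomial dependence on $C$ is unavoidable.

## 6. Extensions

The state-relevance distribution may be a mixture $\nu=\sum_{j=1}^r\omega_j\nu^j$ of product distributions, for instance one fitted to the states visited by a baseline policy. We require common cells and computable ratios $\omega_j\,d\nu^j/d\nu$. We run Algorithm 1 under each $\nu^j$ and combine the outputs using these ratios.

**Proposition 5.** *Theorem 1 holds for such mixtures, with $\|W\|_{\rm sp}$ replaced by its maximum over the components and with running time also polynomial in $r$.*

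On binary state spaces, one can also recover ordinary Fourier basis functions $\cos(\pi\xi^\top s)$, where $\xi\in\{0,1\}^d$.

**Proposition 6.** *Suppose Assumptions 1 and 2 hold with $\nu$ uniform on $\{0,1\}^d$, and the absolute values of the Fourier coefficients of $V^*$ sum to at most $B$, where $B\ge1$. Given $N_0$ and $\delta$, one can find with probability $1-\delta$ at most $N_0$ Fourier basis functions whose span is within $B\sqrt{5/N_0}$ of $V^*$ in $\|\cdot\|_2$. The time is polynomial in $d$, $C$, $\Lambda$, $H$, $B$, $N_0$, and $1/\delta$.*

Up to a constant, this is the rate that random sampling guarantees when $\rho$ is chosen with full knowledge of $V^*$, as in (2).

## 7. Options and Queueing Networks

### 7.1. Options with Many Risk Factors

Let the state be $(z,x)$. The component $z$ lies in a finite set $\mathcal Z$ and includes a clock $t$ that evolves deterministically. It may also record operating modes, inventory, or exercise rights. The risk factors $x\in\mathbb R^{d-1}$ follow

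$$
x'=A_tx+(I-A_tA_t^\top)^{1/2}\xi,
$$

where $\xi$ is standard normal and $A_t$ is a known matrix of operator norm at most one. The update $z'=F(z,a,x,x')$ and the costs in $[0,1]$ are arbitrary known functions. Let $\nu$ be uniform in $z$ and standard normal in $x$.

This model includes storage, swing, and switching options. After rescaling rewards, it also includes the knock-out Bermudan option of Pakiman et al. (2020). There, $x$ holds the standardized Brownian motions and $A_t=\sqrt{t/(t+1)}\,I$.

To simulate backward from $(z',x')$, draw $z$ and $a$ uniformly and let $t$ be the clock in $z$. Then set

$$
x=A_t^\top x'+(I-A_t^\top A_t)^{1/2}\xi,\qquad w=|\mathcal Z|\,\mathbb 1\{F(z,a,x,x')=z'\}.
$$

**Corollary 1.** *Suppose each $V^*(z,\cdot)$ is within $\zeta$, in Gaussian $L^1$ distance, of a two-layer cosine or ReLU network whose width and absolute weights are at most $R$. In time polynomial in $d$, $|\mathcal Z|$, $|\mathcal A|$, $H$, $R$, and $1/\varepsilon$, one obtains a policy with expected excess cost at most $10H^2|\mathcal Z|^4|\mathcal A|^3\zeta+\varepsilon$.*

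The corollary has no coverage hypothesis because every policy is covered in this model.

### 7.2. Queueing Networks

Consider a uniformized network with finite buffers. Each event adds a vector $e$ from a set $\mathcal E$ to the state, has known probability $p(e\mid s,a)$, and changes the total population by at most one. Let $\nu(s)\propto\varrho^{\sum_i s_i}$ with $\varrho\in(0,1)$, as in de Farias and Van Roy (2003).

Given $s'$, draw $e$ and $a$ uniformly and set $s=s'-e$ and $w=|\mathcal E|\,p(e\mid s,a)\nu(s)/\nu(s')$. If $s$ is not a state, return any pair with $w=0$. Summing over $s'$, $e$, and $a$ verifies (1) with $\Lambda=|\mathcal E|/\varrho$. Here the size of $C$ remains an assumption about the network.

## 8. Conclusions

We show that ALP basis functions can be found in polynomial time when the optimal value function has a compact representation, a product distribution covers an optimal policy, and transitions can be simulated in both directions. The compact representation need not be known. Under a standard cryptographic assumption, the same task is intractable with forward simulation alone.

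Two directions remain. The first is to reduce the exponents and test the method numerically. The second concerns systems such as perishable inventory, in which decisions determine most coordinates of the state. There, $C$ can be exponential in the dimension, and Theorem 1 gives no polynomial guarantee. By Proposition 4, progress on such systems must use structure beyond a compact value function.

---

# Electronic Companion to Backward-guided Approximate Linear Programs

## EC.1. Proofs of Statements in §2

**Proof of Proposition 1.** Fix a split. Suppose $W(s)$ is the inner product of vectors $p(s_{\le t})$ and $q(s_{>t})$ in a separable Hilbert space. Expanding in an orthonormal basis and applying Cauchy–Schwarz bounds the nuclear norm of $W$ by $(\mathbb E|p|^2\,\mathbb E|q|^2)^{1/2}$.

*Part (i).* Write $y=a(s_{\le t})+b(s_{>t})$ with $\mathbb E[b]=0$, so that $\|a\|_2^2+\|b\|_2^2=\|y\|_2^2$. The function $\cos y$ is the inner product of the unit vectors $(\cos a,\sin a)$ and $(\cos b,-\sin b)$.

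For the ReLU, let $\iota_a\in L^2(\mathbb R)$ be the indicator of the interval between $0$ and $a$. Then

$$
|y|=\|\iota_a-\iota_{-b}\|^2_{L^2(\mathbb R)}=|a|+|b|-2\langle\iota_a,\iota_{-b}\rangle_{L^2(\mathbb R)}.
$$

The nuclear norm of $|y|$ is thus at most $\|a\|_2+\|b\|_2+2(\|a\|_1\|b\|_1)^{1/2}\le2(\|a\|_2+\|b\|_2)$. That of $\max(y,0)=(y+|y|)/2$ is at most $\frac32(\|a\|_2+\|b\|_2)\le3\|y\|_2$. The bound for products is immediate.

*Part (ii).* There are at most $r$ nonzero singular values, and their squares sum to $\|W\|_2^2$.

*Part (iii).* Averaging over cells acts separately on each $p_l$ and $q_l$ and does not increase their norms. For the grid, let $\tau=\sqrt{m-2}$. Use $m-2$ equal cells on $[-\tau,\tau]$ and two tail cells, merging any cell of probability zero into a neighbor. If $\tilde s_i$ is redrawn from the cell of $s_i$, then

$$
\mathbb E|s_i-\tilde s_i|\le\frac{2\tau}{m-2}+2\,\mathbb E\big[|s_i|\mathbb 1\{|s_i|>\tau\}\big]\le\frac4\tau .
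$$

Since $\bar W(s)=\mathbb E[W(\tilde s)\mid s]$, the claim follows. ∎

## EC.2. Proofs of Statements in §3

**Proof of Proposition 2.** We use normalized cell indicators as the basis of $\mathcal C_t$ and store the basis of $\mathcal U_t$ by its coefficients in $e_1,\dots,e_D$. Step (iii) is then Gram–Schmidt in $\mathbb R^D$. Given the cell of $s_t$, the values of the basis of $\mathcal U_t$ follow from those of $\mathcal U_{t-1}$ by one matrix-vector product of size at most $N\times N$. This gives the claims about cost.

Let $R_t$ and $\Pi_t$ be the orthogonal projections of $L^2(\nu_{\le t})$ onto $\mathcal U_{t-1}\otimes\mathcal C_t$ and onto its subspace $\mathcal U_t$. Because $\nu$ is a product, they extend to orthogonal projections of $L^2(\nu)$ that act on the first $t$ coordinates.

Condition on the iterations before $t$ and on $\theta^i$. Then $\varphi^i_t$ has mean $R_tg(\cdot,\theta^i)$, which has norm at most $G$. Moreover,

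$$
\mathbb E\|\varphi_t^i-R_tg(\cdot,\theta^i)\|_2^2\le\frac{G^2\sum_j\mathbb E[e_j^2]}{Nm}\le G^2,
\qquad\text{so}\qquad \mathbb E\|\varphi^i_t\|_2^2\le2G^2.\tag{EC.1}
$$

For $t=d$, it follows that $\hat g$ has conditional mean $R_dg$ and conditional variance at most $G^2/N$. Since $\langle g,R_dg\rangle=\|R_dg\|_2^2$, the second bound in (3) holds.

For $W\in\mathcal C$, we have $R_1W=W$ and $R_{t+1}W=\Pi_tW$. Telescoping gives

$$
\mathbb E\langle g-\hat g,W\rangle=\mathbb E\langle g,W-R_dW\rangle=\sum_{t=1}^{d-1}\mathbb E\big\langle(R_t-\Pi_t)g,W\big\rangle.\tag{EC.2}
$$

Fix $t<d$. Take a singular value decomposition $W=\sum_l\sigma_lp_l(s_{\le t})q_l(s_{>t})$ with unit-norm factors, so that $\sum_l\sigma_l\le\|W\|_{\rm sp}$. Define

$$
f_l:=\mathbb E_\theta\big[q_l(\theta)R_tg(\cdot,\theta)\big],\qquad \hat f_l:=\frac1N\sum_{i=1}^Nq_l(\theta^i)\varphi_t^i .
$$

Because $\hat f_l\in\mathcal U_t$,

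$$
\big|\langle(R_t-\Pi_t)g,p_lq_l\rangle\big|=\big|\langle(I-\Pi_t)f_l,p_l\rangle\big|\le\|f_l-\hat f_l\|_2 .
$$

Given the earlier iterations, $\hat f_l$ is an average of $N$ independent terms with mean $f_l$. By (EC.1), each term has second moment at most $2G^2\,\mathbb E[q_l^2]=2G^2$. Hence $\mathbb E\|f_l-\hat f_l\|_2\le G\sqrt{2/N}$. Multiplying by $\sigma_l$ and summing over $l$ and $t$ in (EC.2) proves the first bound in (3). ∎

## EC.3. Proofs of Statements in §4

We need three lemmas. Throughout, $V$ and $U$ are bounded measurable functions. We use $x_+-\eta/2\le h(x)\le x_+$, where $x_+:=\max(x,0)$. If $V^\pi$ is the value function of a policy $\pi$, telescoping gives

$$
V(s)-V^\pi(s)=\mathbb E^\pi\Big[\sum_{t\ge0}\gamma^t\Delta_V(s_t,a_t)\ \Big|\ s_0=s\Big].\tag{EC.3}
$$

**Lemma EC.1.** *We have $\|V^*-V\|_1\le\mathrm{PC}^*-\mathrm{LB}(V)$. Consequently, $J(V)\ge-2H$.*

*Proof.* Applying (EC.3) to the covered optimal policy gives $\mathbb E_\nu[(V-V^*)_+]\le CH\,\mathbb E_\psi[(\Delta_V)_+]$. Therefore

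$$
\|V^*-V\|_1=\mathbb E_\nu[V^*-V]+2\,\mathbb E_\nu[(V-V^*)_+]\le\mathrm{PC}^*-\mathbb E_\nu[V]+M\,\mathbb E_\psi[(\Delta_V)_+].
$$

By Jensen's inequality, $\mathbb E_\psi[(\Delta_V)_+]\le\mathbb E[(D_V)_+]\le\mathbb E[h(D_V)]+\eta/2$. Both claims follow from $M\eta=\varepsilon\le1$ and $\mathrm{PC}^*\le H$. ∎

**Lemma EC.2.** *We have $|Y_V|\le G$. The mean $g_V$ of $Y_V$ satisfies*

$$
0\le J(V+U)-J(V)-\langle g_V,U\rangle\le\frac\kappa2\|U\|_2^2 .
$$

*Proof.* The first claim holds because $y^\pm\in[0,1]$, $w\le\Lambda$, and $M\ge2$.

Let $Z:=U(s)-\frac\gamma L\sum_lU(s'_l)$, so that $D_{V+U}=D_V+Z$. Since $h$ is convex and $h'$ is $(1/\eta)$-Lipschitz,

$$
0\le h(D_V+Z)-h(D_V)-h'(D_V)Z\le Z^2/(2\eta).
$$

Each $s'_l$ has density at most $\Lambda$, so Minkowski's inequality gives $\mathbb E[Z^2]\le4\Lambda\|U\|_2^2$. It remains to identify the linear term. The successors are exchangeable, so

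$$
\mathbb E[h'(D_V)Z]=\mathbb E[h'(D_V)U(s)]-\gamma\,\mathbb E[h'(D_V)U(s'_1)].
$$

The first expectation on the right is $\mathbb E_\nu[y^+U]$. For the second, apply (1) to $\Phi(s,a,s')=U(s')\,\mathbb E[h'(D_V)\mid s,a,s'_1=s']$. This shows that it equals $\mathbb E_\nu[wy^-U]$. Hence $-\mathbb E_\nu[U]+M\,\mathbb E[h'(D_V)Z]=\langle g_V,U\rangle$. ∎

**Lemma EC.3.** *If $W'\in\mathcal C$ and $\|W'\|_{\rm sp}\le\bar B$, then $\mathbb E[J(\hat V)]\le J(W')+0.4\,\varepsilon$.*

*Proof.* Let $\lambda:=1/(4\kappa)$ and $\Psi_q:=J(V_q)+\alpha\kappa\|V_q\|_2^2$. Abbreviate $V=V_q$, $g=g_{V_q}$, and $\hat g=\hat g_q$. Note that $\alpha\le1$. Lemma EC.2 and convexity of the squared norm give

$$
\begin{aligned}
J(V_{q+1})&\le J(V)-\alpha\langle g,V\rangle-\lambda\langle g,\hat g\rangle+\kappa\alpha^2\|V\|_2^2+\kappa\lambda^2\|\hat g\|_2^2,\\
\|V_{q+1}\|_2^2&\le(1-\alpha)\|V\|_2^2+\lambda^2\|\hat g\|_2^2/\alpha .
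\end{aligned}
$$

Adding $\alpha\kappa$ times the second inequality to the first yields

$$
\Psi_{q+1}\le\Psi_q-\alpha\langle g,V\rangle-\lambda\langle g,\hat g\rangle+\tfrac\lambda2\|\hat g\|_2^2 .
$$

By Lemma EC.2, $\langle g,V\rangle\ge J(V)-J(W')+\langle g,W'\rangle$. By Young's inequality, $-\alpha\langle\hat g,W'\rangle\le\frac\lambda2\|\hat g\|_2^2+2\kappa\alpha^2\bar B^2$. Thus

$$
\Psi_{q+1}\le\Psi_q-\alpha\big(J(V)-J(W')\big)-\alpha\langle g-\hat g,W'\rangle+2\kappa\alpha^2\bar B^2+\lambda\big(\|\hat g\|_2^2-\langle g,\hat g\rangle\big).
$$

Take expectations, apply (3) conditionally on $V_q$, and sum over $q$. We have $\Psi_0=0$ because costs are nonnegative, and $\Psi_Q\ge-2H$ by Lemma EC.1. Convexity of $J$ then gives

$$
\mathbb E[J(\hat V)]-J(W')\le\frac{2H}{\alpha Q}+dG\bar B\sqrt{\frac2N}+2\kappa\alpha\bar B^2+\frac{G^2}{4\kappa\alpha N}.
$$

By (4), each of the four terms is at most $\varepsilon/10$. ∎

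**Proof of Theorem 1.** The algorithm makes $QdmN^2$ queries. Each uses $O(L)$ simulator calls and $O(L)$ evaluations of a sum of at most $Q$ stored functions. The running time is therefore polynomial. Part (i) is Lemma EC.1.

For part (ii), take $W'$ as in Lemma EC.3. The variance of a sample mean gives $\mathbb E|D_{W'}-\Delta_{W'}|\le\sqrt{\Lambda/L}\,\bar B\le\varepsilon/(10M)$. Combining this with $h(x)\le x_+$ and Lemma EC.3, we obtain

$$
\mathbb E\big[\mathrm{PC}^*-\mathrm{LB}(\hat V)\big]\le\mathbb E_\nu[V^*-W']+M\,\mathbb E_\psi[(\Delta_{W'})_+]+\varepsilon.\tag{EC.4}
$$

First take $W'=W$. Since $\Delta_{V^*}\le0$, we have $\mathbb E_\psi[(\Delta_W)_+]\le(1+\Lambda)\|V^*-W\|_1$. The second bound in (ii) follows from $1+M(1+\Lambda)\le5C\Lambda H$.

Next let $\zeta=\|V^*-W\|_\infty$. If $\zeta\le1/2$, take $W'=W-(1+\gamma)H\zeta$. Then $\|W'\|_{\rm sp}\le\bar B$, $\Delta_{W'}\le0$, and $\mathbb E_\nu[V^*-W']\le2H\zeta$. If $\zeta>1/2$, take $W'=0$, for which $\Delta_{W'}\le0$ and $\mathbb E_\nu[V^*]\le H\le2H\zeta$. In both cases, (EC.4) gives the first bound in (ii). ∎

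**Proof of Proposition 3.** By (EC.3), $\mathrm{PC}(\pi)-\mathrm{PC}^*=H\,\mathbb E_{\mu_\pi}[-\Delta_{V^*}]$. Comparing the chosen action with an optimal one shows that the conditional mean of $-\Delta_{V^*}$ at state $s$ is at most

$$
\delta+2\max_a\mathbb E\big[|\tilde V-V^*|(s')\mid s,a\big].
$$

The state marginal of $\mu_\pi$ is at most $C'\nu$. Bounding the maximum by a sum shows that its mean under $\nu$ is at most $|\mathcal A|\Lambda\|\tilde V-V^*\|_1$. Finally, truncation does not increase the distance to $V^*$. ∎

## EC.4. Proofs of Statements in §5

**Proof of Theorem 2.** We describe rewards in $\{0,1\}$. The cost is one minus the reward.

*Construction.* Take $k$ and $q$ from Assumption 3. Let $T:=k^3$ and $\gamma:=(k/(k+1))^{1/k}$. Then $H\le k(k+1)$ and $\gamma^T\le2^{-k}$.

A state is $s=(t,x,y)$. It consists of a stage $t\in\{0,\dots,T\}$, a pair $x=(v,b)\in\mathbb Z_q^n\times\mathbb Z_q$, and a tag $y\in\{0,1\}^n$. The coordinates are $t$ and the bits of $x$ and $y$. Under $\nu$, stage $t$ has probability proportional to $\gamma^t$, and the bits are independent and uniform.

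Partition $\mathbb Z_q$ into intervals $I_0,\dots,I_k$. For $u\ne k/2$, the relative length of $I_u$ is $\ell_u=2^{-|u-k/2|-2}$. The middle interval takes the remainder, so $\ell_{k/2}\ge1/2$.

For each $t<T$, draw independently a uniform key $K_t\in\mathbb Z_q^n$ and a uniform permutation $\sigma_t$ of $\{0,1\}^n$. A state with $t<T$ has three hidden attributes:

- Its *balance* $u$ is the index with $b-\langle v,K_t\rangle\in I_u$.
- Its *pending bit* $p$ is the first bit of $\sigma_t(y)$.
- Its *correct action* is the second bit of $\sigma_t(y)$.

The stages below $T$ form blocks of length $k$. Let $j(t):=k-1-(t\bmod k)$ and $z:=\max(u-p,0)$. The next balance and pending bit $(u',p')$ are determined as follows.

- If $j(t)>0$, the reward is zero. The correct action gives $(u',p')=(u,p)$. The other action gives $(u',p')=(z,0)$.
- If $j(t)=0$, the reward is $p$. Both actions give $u'=\min\{k,z+\mathrm{Bernoulli}(z/k)\}$ and $p'=\mathbb 1\{u'>k/2\}$.

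If $t+1<T$, the next state is uniform among the stage-$(t+1)$ states with attributes $(u',p')$. From stages $T-1$ and $T$, the next state is uniform in stage $T$. The reward at stage $T$ is zero.

*Part (i): coverage.* The quantity $z$ is constant within a block under any actions. At the end of a block, it either stays fixed or moves one step toward $k/2$. Since $|u-z|\le1$, every trajectory with initial balance $u_0$ satisfies

$$
|u-k/2|\le|u_0-k/2|+2\tag{EC.5}
$$

at all stages below $T$.

Under $\nu$, we have $\Pr(|u_0-k/2|\ge r)\le2^{-r}$ for every integer $r$. Fix a policy, an initial stage, and a positive number of steps that ends below stage $T$. By (EC.5), the balance then equals $u$ with probability at most $16\ell_u$. Given $(u,p)$, the pair $(x,y)$ is uniform on a set of measure $\ell_u/2$. Its density is therefore at most $32$. Initially and at stage $T$, its density is one.

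The discounted frequency of each stage is at most $T+1$ times its probability under $\nu$. Hence every policy is $C$-covered with $C=64(T+1)$.

After one step from $\nu$, each stage has at most $1+1/\gamma\le3$ times its probability under $\nu$. The successor of $(s,a)\sim\psi$ thus has density at most $96$. A backward simulator returns this density as $w$ and draws $(s,a)$ from its conditional law given $s'$.

*Part (i): approximation.* Let $W_0(s):=\gamma^{j(t)}u$ for $t<T$ and $W_0:=0$ at stage $T$. Set $W:=H-W_0$.

Suppose $3\le u_0\le k-3$. By (EC.5), neither the maximum defining $z$ nor the minimum defining $u'$ ever truncates. For $t<T-1$, the reward plus the discounted mean of $W_0$ at the next state equals

- $\gamma^{j(t)}u$, if $j(t)>0$ and the action is correct;
- $\gamma^{j(t)}(u-p)$, if $j(t)>0$ and the action is wrong;
- $p+\gamma^k(1+1/k)(u-p)=u$, if $j(t)=0$.

So $W_0$ satisfies the optimality equation for rewards along every trajectory, except that an amount in $[0,k]$ is forfeited at stage $T-1$. It follows that $|V^*(s)-W(s)|\le k\gamma^{T-1-t}$.

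The remaining initial balances have probability at most $2^{2-k/2}$. Therefore

$$
\|V^*-W\|_1\le2kT\,2^{-k}+(H+k)2^{2-k/2},
$$

which is negligible.

The indicator of an interval in $\mathbb Z_q$ has Fourier coefficients whose absolute values sum to $O(\log q)$. For the indicator of a stage, viewed on $\mathbb Z_{T+1}$, this sum is one. The expression $b-\langle v,K_t\rangle$ is linear in the bits of $x$. Hence $W$ is a combination of cosines of affine functions with total weight $O(H+Tk^2\log q)=O(k^6)$. By Proposition 1, this bounds $\|W\|_{\rm sp}$.

*Part (ii): the experiment.* Run the algorithm, and then draw a test state from $\nu$. If its stage is below $T$, generate it by first drawing its balance $u$ and then drawing $x$ with that balance. Record one of two statistics:

- For a VFA, record $\min\{1,|\hat V(s)-H+\gamma^{j(t)}u|\}$, or zero if $t=T$.
- For a policy, run it for $T$ steps and record the discounted reward.

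The experiment makes polynomially many forward calls. Both statistics are polynomially bounded and can be computed without the keys. We modify the experiment in polynomially many steps, each of which changes the mean of the statistic negligibly.

First, replace the permutations by tables filled on demand. A tag supplied for the first time at a stage receives two fresh random bits. When the simulator must produce a tag, it picks a uniform unused tag and records the prescribed pending bit and a fresh random correct action. With $R$ calls, this changes the experiment by $O(R^22^{-n})$ in total variation.

Next, process the stages $t=T-1,\dots,0$ in this order. We maintain that, when stage $t$ is about to be processed, the simulator never computes the balance of a queried state at stage $t$ or later. This holds for $t=T-1$, where it only reads the pending bit and returns a uniform state.

*Step (a): remove the key at stage $t$.* Replace every $x$ generated at stage $t$, including that of the test state, by a uniform element of $\mathbb Z_q^{n+1}$.

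Before this step, $K_t$ is used only to generate an $x$ with a prescribed balance $u$. Given a sample $(v,b)$ from Assumption 3, produce $(v,b+\iota)$ with $\iota$ uniform on $I_u$. If the sample is uniform, so is the result. Otherwise, the result is within total variation $n^{O(1)}/|I_u|$ of a uniform $x$ with balance $u$. This is negligible because $|I_u|\ge2^{3k/2-2}$.

A distinguisher can draw the other keys and run the rest of the experiment itself. By Assumption 3, the mean of the statistic changes negligibly.

If stage $t$ is not first in its block, the pending bit generated at stage $t$ depends only on the previous tag and action. The balance at stage $t-1$ is then no longer needed.

*Step (b): remove the feedback at the start of a block.* If $t>0$ is first in its block, also set the pending bit to zero in every tag that the simulator generates at stage $t$.

Couple the experiments before and after this change by using the same randomness. All $x$ generated at stage $t$ and later are already uniform, and transitions out of this block ignore all hidden attributes. The two experiments therefore agree unless a query at the last stage of the block uses a tag that descends, through $k-1$ correct actions, from a tag generated at stage $t$.

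In the modified experiment, all descendants of such tags have pending bit zero. Their correct actions, and those of the tags they descend from, influence nothing and are independent of the queries made. Each query thus has probability at most $2^{-(k-1)}$ of ending such a path. A union bound shows that the change is negligible. The balance at stage $t-1$ is now no longer needed.

*Part (ii): conclusion.* In the final experiment, the test balance $u$ is independent of $\hat V(s)$ given $t$. It equals each of $k/2-1$ and $k/2+1$ with probability $1/8$. The corresponding targets differ by $2\gamma^{j(t)}\ge1$. Stage $T$ has negligible probability, so the mean of the VFA statistic is at least $1/8-o(1)$. The same then holds in the original experiment, where this mean is at most $\mathbb E\|\hat V-W\|_1$. Since $\|V^*-W\|_1$ is negligible, the first claim follows.

In the final experiment, a trajectory earns a total reward of at most one, because every new block starts with pending bit zero. In the original experiment, the policy therefore earns at most $1+o(1)$ in expectation. The optimal expected reward is at least $\mathbb E_\nu[W_0]-o(1)$, which exceeds $k/3$ for large $n$ because the mean balance is $k/2$. The second claim follows. ∎

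**Proof of Proposition 4.** *Part (i).* Let $\chi_\xi(s)=\cos(\pi\xi^\top s)$ for $\xi\in\{0,1\}^d$. Use one action, uniform next states, and cost $(1+\chi_\xi)/2$. Then $C=\Lambda=1$, $\|V^*\|_{\rm sp}\le H$, and $V^*$ equals $\chi_\xi/2$ plus a constant.

Fix a realization $E$ of the space, with dimension $r$. By Auerbach's lemma, $E$ has a basis $e_1,\dots,e_r$ with $\|e_i\|_1=1$ in which each coefficient of any $U\in E$ is at most $\|U\|_1$ in absolute value. By Markov's inequality, the set $S_0=\{\sum_i|e_i|\le4r\}$ has probability at least $3/4$.

A closest point $U\in E$ to $\chi_\xi$ has $\|U\|_1\le2$, so

$$
\|\chi_\xi-U\|_1\ge\langle\chi_\xi-U,\chi_\xi\mathbb 1_{S_0}\rangle\ge\frac34-2\sum_i|\langle e_i\mathbb 1_{S_0},\chi_\xi\rangle| .
$$

We have $\|e_i\mathbb 1_{S_0}\|_2^2\le4r$. By Parseval's identity, the average of the right side over $\xi$ is at least $3/4-4r^{3/2}2^{-d/2}\ge1/2$. Averaging over $E$ and fixing the worst $\xi$ proves the claim.

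*Part (ii).* Let $\gamma=1-1/d$. An action flips one chosen bit or does nothing. Each action is its own inverse, so $\Lambda=1$. Every policy is $(d+1)2^d$-covered. The cost is one everywhere, except possibly at one target $s^\circ$, where it is zero.

Without a target, $V^*=H$. With a target, $V^*(s)=H(1-\gamma^{\|s-s^\circ\|_1})\le3H/4$, and Proposition 1 gives $\|V^*\|_{\rm sp}\le2H$.

Couple a run without a target to a run with a uniform target. If the algorithm makes at most $R$ calls, the outputs agree with probability at least $1-R2^{-d}$. When they agree, the two errors sum to at least $H/4$. Expected errors of at most $H/16$ therefore force $R\ge2^{d-1}$. ∎

## EC.5. Proofs of Statements in §6 and §7

**Proof of Proposition 5.** Let $\hat g^j$ be the output of Algorithm 1 under $\nu^j$, and set $\hat g:=\sum_j(\omega_j\,d\nu^j/d\nu)\,\hat g^j$. For bounded $U$, we have $\langle\hat g,U\rangle=\sum_j\omega_j\langle\hat g^j,U\rangle_{\nu^j}$. The ratios are nonnegative and sum to one, so Jensen's inequality gives $\|\hat g\|_2^2\le\sum_j\omega_j\|\hat g^j\|_{2,\nu^j}^2$.

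Averaging (3) over the components therefore proves (3) for the mixture. The proof of Theorem 1 uses the product structure only through (3) and the inequality $\|W\|_2\le\|W\|_{\rm sp}$, which remains true. ∎

**Proof of Proposition 6.** Let $\tau=4B/N_0$. Since $\|V^*\|_{\rm sp}\le B$, Theorem 1 with $\varepsilon=\min\{1,\delta\tau/8\}$ and Markov's inequality give $\|\tilde V-V^*\|_1\le\tau/4$ with probability at least $1-\delta/2$. On this event, corresponding Fourier coefficients of the two functions differ by at most $\tau/4$.

Given queries to a function bounded by $H$, the algorithm of Kushilevitz and Mansour (1993) lists all frequencies with coefficients at least $\tau$ in absolute value and none with coefficients below $\tau/2$. It succeeds with probability $1-\delta/2$ in time polynomial in $d$, $H/\tau$, and $\log(2/\delta)$. Apply it to $\tilde V$.

Each listed coefficient of $V^*$ is at least $\tau/4$ in absolute value, so the list has at most $N_0$ entries. Each unlisted coefficient is at most $5\tau/4$ in absolute value, so their squares sum to at most $5\tau B/4=5B^2/N_0$. ∎

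**Proof of Corollary 1.** Given the clock, $x$ and $x'$ are jointly normal, each is standard normal, and $\mathbb E[x'x^\top]=A_t$. The backward draw in §7.1 is therefore the conditional law of $x$ given $x'$. Averaging the weight over the uniform $z'$ verifies (1) with $\Lambda=|\mathcal Z|$.

Under any policy, $x$ is standard normal at every time. Hence every policy is $C$-covered with $C=|\mathcal Z||\mathcal A|$.

Let $W(z,\cdot)$ be the given networks. By Proposition 1 and the triangle inequality, $\|W\|_{\rm sp}$ is polynomial in $d$, $|\mathcal Z|$, and $R$. Their Lipschitz constants are also polynomial, so polynomially many cells make $\|W-\bar W\|_1$ inverse-polynomially small.

Apply Theorem 1 to $\bar W$ and then Proposition 3, choosing the accuracies polynomially smaller than $\varepsilon$. The expected excess cost is at most

$$
2HC\Lambda|\mathcal A|\cdot5C\Lambda H\zeta+\varepsilon=10H^2|\mathcal Z|^4|\mathcal A|^3\zeta+\varepsilon.\qquad∎
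$$
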